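\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\CL}{\mathcal{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\im}{im}

\title{Inverse-Closed Matrix Structures and Cauchy Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasiseparable matrices and Cauchy-like matrices both come with an order that
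vanishes on diagonal matrices, is subadditive under sums and products, and is
unchanged by transposition and inversion. We prove a converse, over any
infinite field of characteristic other than~$2$. Take any order with these
properties, and assume only that no $k\times k$ sub-matrix can be prescribed
freely among the matrices of order at most $20s$. Then every $n\times n$ matrix
of order at most $s$ is a tree of Cauchy-like matrices glued along cuts of low
rank. All ranks involved are at most $t=2^{O(k\log k)}$, whatever the dimension
$n$. Every such tree arises from an order of this kind. It follows that the
matrix is a limit of Cauchy-like matrices of displacement rank at most $3t$,
that it has a generator of size $O(t^2n)$, and that it can be applied to a
vector in time softly linear in $n$. If the shift matrix also has order at most
$s$, then a permutation makes the matrix hierarchically semiseparable of rank
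$O(k^2)$, and quasiseparable of order $O(k^2\log n)$. For fixed $k$, the tree
can be computed from the entries of the matrix in expected polynomial time.
\end{abstract}

\section{Introduction}

Inversion destroys the zeros of a band matrix, but it preserves the ranks of
the blocks $A_{1..i,\,i+1..n}$ and $A_{i+1..n,\,1..i}$. The largest of these
ranks is the quasiseparable order of $A$~\cite{EG99}. Pernet~\cite{Per16}
showed that a matrix of order $s$ has an exact generator of size $O(sn)$, and
fast arithmetic on such generators was developed in~\cite{PS18,PSV23}.

A second family behaves in the same way for apparently unrelated reasons. Let
$X$ be diagonal with distinct entries and write $[X,A]=XA-AX$. The matrices for
which the displacement rank $\rank[X,A]$ is small are called Cauchy-like, or
Trummer-like~\cite{KKM79,GKO95,Pol10}. Their off-diagonal blocks usually have
full rank, and Pernet and Storjohann~\cite{PS18} point out that
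quasiseparability lies outside the displacement framework.

This raises two questions. What do the two families have in common? Are there
others? To make them precise, we take the properties on which the arithmetic of
both families rests as axioms.

\begin{definition}\label{def:structure}
A \emph{structure} on $\K^{n\times n}$ is a map
$\nu:\K^{n\times n}\to\mathbb{N}\cup\{\infty\}$ such that
\begin{enumerate}
\item $\nu(D)=0$ for every diagonal matrix $D$;
\item $\nu(A+B)\le\nu(A)+\nu(B)$ and $\nu(AB)\le\nu(A)+\nu(B)$;
\item $\nu(A^T)=\nu(A)$, and $\nu(A^{-1})=\nu(A)$ when $A$ is invertible.
\end{enumerate}
It is \emph{$(s,k)$-constrained} if, for all index sets $I,J$ of size $k$, at
least one $k\times k$ matrix is not of the form $M_{I,J}$ with $\nu(M)\le s$.
\end{definition}

The quasiseparable order and the displacement rank are structures, and both are
$(s,2s+2)$-constrained for every $s$. Being constrained is a weak way of saying
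that sub-matrices inherit something from the structure. It does not mention
ranks, generators or algorithms. We show that it forces the following shape.

\begin{definition}\label{def:tree}
A \emph{Cauchy tree of width $t$} for $A\in\K^{n\times n}$ is a rooted tree
whose nodes are subsets of $[n]=\{1,\dots,n\}$. The root is $[n]$ and the
leaves are the singletons. Each internal node $S$ is partitioned by at least
two children $c$, which carry distinct labels $\xi_c\in\K$. With
$\bar S=[n]\setminus S$, we require
\begin{align}
\rank A_{S,\bar S}+\rank A_{\bar S,S}&\le t &&\text{for every node $S$},
  \label{eq:cut}\\
\rank[X_S,A_{S,S}]&\le t &&\text{for every internal node $S$},
  \label{eq:node}
\end{align}
where $X_S$ is the diagonal matrix equal to $\xi_c$ on each child $c$ of $S$.
\end{definition}

A tree of depth one describes a Cauchy-like matrix. A binary tree describes a
hierarchically semiseparable (HSS) matrix~\cite{CGP06}, up to a simultaneous
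permutation of rows and columns. Quasiseparable matrices correspond to the
binary tree that removes the indices one at a time.

Throughout the paper, $\K$ is an infinite field of characteristic other
than~$2$. We denote by $\CL_t$ the set of $n\times n$ matrices $A$ such that
$\rank[X,A]\le t$ for some diagonal $X$ with distinct entries, and by
$\mathsf{M}(n)$ the cost of multiplying polynomials of degree $n$.

\begin{theorem}\label{th:main}
Let $\nu$ be a $(20s,k)$-constrained structure on $\K^{n\times n}$, let
$\nu(A)\le s$, and let $t=72k(6k)^{2k}+2$. Then
\begin{enumerate}
\item[(a)] $A$ has a Cauchy tree of width $t$;
\item[(b)] $A$ lies in the Zariski closure of $\CL_{3t}$;
\item[(c)] $A$ has a generator of $O(t^2n)$ field elements, with which it is
applied to a vector in $O(t^2n+t\,\mathsf{M}(n)\log n)$ field operations.
\end{enumerate}
\end{theorem}

The bound $t$ depends neither on $n$ nor on $\nu$. The next statement shows
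that (a) and (b) are characterizations, up to the values of the parameters.

\begin{theorem}\label{th:converse}
Let $A\in\K^{n\times n}$ and $t\ge2$.
\begin{enumerate}
\item[(a)] If $A$ has a Cauchy tree of width $t$, then $\nu(A)\le2t$ for some
structure $\nu$ that is $(s,3s+3)$-constrained for every $s$.
\item[(b)] If $A$ lies in the Zariski closure of $\CL_t$, then it has a Cauchy
tree of width $2^{O(t\log t)}$.
\end{enumerate}
\end{theorem}

Under the axioms of Definition~\ref{def:structure} there is thus a single
family, the closure of the Cauchy-like matrices, and quasiseparability is what
appears when the entries of $X$ collide. The simplest instance is the matrix
with off-diagonal entries $(x_ib_i-x_jb_j)/(x_i-x_j)$, which belongs to
$\CL_2$. For $x_i=\varepsilon^i$ and $\varepsilon\to0$, these entries tend to
$b_{\min(i,j)}$, and the limit is quasiseparable of order one.

When the structure contains the band matrices, only binary nodes remain and the
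bound becomes quadratic. Let $\Sigma$ be the lower shift matrix.

\begin{theorem}\label{th:band}
Let $\nu$ be a $(3s,k)$-constrained structure on $\K^{n\times n}$ with
$\nu(\Sigma)\le s$, and let $\nu(A)\le s$. Then $A$ has a binary Cauchy tree of
width $t=36(k^2+k)+2$. After a simultaneous permutation of rows and columns,
its quasiseparable order is at most $t\log_2n$.
\end{theorem}

\paragraph{Earlier work.}
The literature on structured matrices starts from a given structure and proves
that it is preserved; see Delvaux and Van Barel~\cite{DV06} for inversion,
and~\cite{GCD24} for quasiseparability on trees. We know of no earlier
converse. Two links between the families are known. De Sa et al.~\cite{DGPRR18}
give a common framework for fast matrix-vector products. Numerically, some
Cauchy-like matrices are well approximated by semiseparable ones, with ranks
that grow with the dimension and the accuracy~\cite{CGSXZ07}.
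Theorem~\ref{th:main}(b) goes in the opposite direction, with bounded ranks.

The closest classification is that of Bonnet, Giocanti, Ossona de Mendez and
Thomass\'e~\cite{BGOT23}. Over a finite field, a class of matrices either has
bounded twin-width, or yields every matrix by linear combinations of consecutive
rows and columns. Their classes are closed under products; inversion is not
required, and the finiteness of the field is essential to their decomposition.
Our key step derives a Cauchy structure from dependencies among entrywise
products of vectors. It resembles the theorem of Mirandola and
Z\'emor~\cite{MZ15} that MDS codes whose product has the least possible
dimension are, apart from degenerate cases, Reed--Solomon codes. We assume only
that the dimension is not the largest possible, and we compensate by
differentiating with respect to a diagonal shift. The combinatorial part of the
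proof adapts standard arguments on tangles and
rank-width~\cite{RS91,GGRW06,OS06}.

\paragraph{Outline and notation.}
Section~\ref{sec:prelim} collects facts on cuts and on the generic resolvent.
Section~\ref{sec:operator}, the core of the paper, constructs displacement
operators. Section~\ref{sec:generators} assembles them into trees and
generators, and Section~\ref{sec:cost} deals with costs. We write $A_{I,J}$ for
the sub-matrix with rows $I$ and columns $J$, $\im M$ for the column space of
$M$, and $a\circ b$ for the entrywise product. A \emph{fibre} of a diagonal
matrix is a maximal set of indices on which its diagonal is constant.

\section{Preliminaries}\label{sec:prelim}

\subsection{Cuts and commutators}

For $S\subseteq[n]$, let $\lambda(S)=\rank A_{S,\bar S}+\rank A_{\bar S,S}$.
Each of the two terms is a submodular function of $S$ (see~\cite{Mur00,OS06}),
that is, it satisfies $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$.

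\begin{lemma}\label{lem:comm}
For any diagonal $X$, the map $M\mapsto\rank[X,M]$ is a structure. Every fibre
$\Phi$ of $X$ satisfies $\lambda(\Phi)\le\rank[X,A]$, with equality if $X$ takes
two values.
\end{lemma}

\begin{proof}
The commutator is linear, and
\[
[X,AB]=[X,A]B+A[X,B],\qquad [X,A^T]=-[X,A]^T,\qquad
[X,A^{-1}]=-A^{-1}[X,A]A^{-1}.
\]
The block of $[X,A]$ on $\Phi\times\Phi$ is zero. The two off-diagonal blocks
are $A_{\Phi,\bar\Phi}$ and $A_{\bar\Phi,\Phi}$ up to invertible diagonal
factors. The fourth block is zero when $X$ takes two values.
\end{proof}

\begin{definition}
A diagonal matrix \emph{splits} a set $Z$ of indices if none of its fibres
contains more than $2|Z|/3$ elements of $Z$. The \emph{splitting order}
$\sigma(A)$ is the least $R$ such that every $Z\subseteq[n]$ with $|Z|\ge2$ is
split by some diagonal $X$ over $\K$ with $\rank[X,A]\le R$.
\end{definition}

For example, $\sigma(A)\le2s$ if $A$ has quasiseparable order $s$, and
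$\sigma(A)\le t$ if $A\in\CL_t$.

\subsection{The generic resolvent}

From here to the end of Section~\ref{sec:extend}, $H\in\K^{N\times N}$ is a
symmetric matrix, complements are taken in $[N]$, and
$\rho(S)=\rank H_{S,\bar S}$. Let $D=\Diag(d_1,\dots,d_N)$ and $D'$ be diagonal
matrices of $2N$ independent indeterminates, and let $\F=\K(D,D')$. Set
\[
G=(D-H)^{-1},\qquad G'=(D'-H)^{-1},
\]
with columns $g_u$ and $g'_u$. The derivations $\partial_w=\partial/\partial
d_w$ of $\F$ satisfy
\begin{equation}\label{eq:flow}
\partial_wG=-g_wg_w^T,\qquad \partial_wg_u=-G_{wu}\,g_w,\qquad \partial_wG'=0.
\end{equation}
For any diagonal $X$ over $\F$ we have
\begin{equation}\label{eq:transfer}
[X,G]=G\,[X,H]\,G.
\end{equation}
Taking for $X$ the indicator of $S$ gives $\rank G_{S,\bar S}=\rho(S)$.

The next lemma is a form of Tutte's linking theorem; compare~\cite{Oum05} and
the rank formula for mixed matrices in~\cite{Mur00}. We give a short proof by
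differentiation.

\begin{lemma}\label{lem:link}
For disjoint $I,J\subseteq[N]$, we have
$\rank G_{I,J}=\min\{\rho(S): I\subseteq S\subseteq\bar J\}$.
\end{lemma}

\begin{proof}
Every such $S$ has $\rho(S)\ge\rank G_{I,J}$. Let $G_{I_1,J_1}$ be a largest
non-singular sub-matrix of $G_{I,J}$. Let $\Theta$ be the $N\times N$ matrix
equal to $(G_{I_1,J_1})^{-1}$ on $J_1\times I_1$ and to zero elsewhere, and let
$G^\circ=G-G\Theta G$. Then $G^\circ_{I,J}=0$. As
$\partial_w\Theta=-\Theta(\partial_wG)\Theta$, we get
$\partial_wG^\circ=(\Id-G\Theta)(\partial_wG)(\Id-\Theta G)$, that is,
\[
\partial_wG^\circ_{uv}=-G^\circ_{uw}G^\circ_{wv}.
\]
Let $S=I\cup\{w: G^\circ_{iw}\ne0\text{ for some }i\in I\}$, which is disjoint
from $J$. For $v\notin S$ and $i\in I$ we have $G^\circ_{iv}=0$, hence
$G^\circ_{iw}G^\circ_{wv}=0$ for all $w$. Therefore $G^\circ_{S,\bar S}=0$, and
$\rho(S)\le\rank\Theta=\rank G_{I,J}$.
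\end{proof}

\subsection{Well-linked sets}

A set $Z$ is \emph{well-linked} if
$\rho(S)\ge\min(|Z\cap S|,|Z\setminus S|)$ for all $S$. By
Lemma~\ref{lem:link}, $G_{I,J}$ and $G'_{I,J}$ are then non-singular for all
disjoint $I,J\subseteq Z$ of equal size. The following lemma is the usual
construction of an independent set in a tangle~\cite{RS91,GGRW06}.

\begin{lemma}\label{lem:tangle}
Let $\theta\ge2$ and $|Z_0|\ge2$. Suppose that no set $S$ with
$\rho(S)<\theta$ has an indicator that splits $Z_0$. Call $S$ \emph{small} if
$\rho(S)<\theta$ and $|S\cap Z_0|<|Z_0|/3$. Then there is a well-linked
$Z\subseteq Z_0$ of size $\theta$ such that
\begin{equation}\label{eq:free}
|Z\cap S|\le\rho(S)\quad\text{for every small $S$.}
\end{equation}
\end{lemma}

\begin{proof}
By assumption, $\rho(S)<\theta$ implies that $S$ or $\bar S$ is small. Hence
any $Z$ of size $\theta$ that satisfies~\eqref{eq:free} is well-linked. Also
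$|Z_0|>3$, since otherwise the indicator of one element would split $Z_0$. In
particular singletons are small.

Take a maximal $Z\subseteq Z_0$ satisfying~\eqref{eq:free}. It suffices to show
that $|Z|\ge\theta$, so suppose the contrary. Call a small set \emph{tight} if
it gives equality in~\eqref{eq:free}. Every $z\in Z_0$ lies in a tight set: by
maximality if $z\notin Z$, and in $\{z\}$ otherwise. Let $S,S'$ be tight.
Whether or not $S\cap S'$ is small, $\rho(S\cap S')\ge|Z\cap S\cap S'|$.
Submodularity gives $\rho(S\cup S')\le|Z\cap(S\cup S')|<\theta$. The set
$S\cup S'$ contains less than two thirds of $Z_0$, so its complement is not
small. It is therefore small, and tight. The union of all tight sets is then
small and contains $Z_0$, which is absurd.
\end{proof}

\section{Finding a displacement operator}\label{sec:operator}

Call a set $Z\subseteq[N]$ \emph{$k$-deficient} if, for all disjoint
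$I,J\subseteq Z$ of size $k$, the $k^2$ vectors $g_i\circ g'_j$ with $i\in I$
and $j\in J$ are linearly dependent over $\F$. Since
$(GEG')_{ij}=\sum_vE_{vv}(g_i\circ g'_j)_v$ for diagonal $E$, this means that
the linear map $E\mapsto(GEG')_{I,J}$ is not onto. In this section
\[
\theta=2k(6k)^{2k}.
\]

We first read the entries of a displacement operator off the linear
dependencies, on part of a well-linked set. We then extend the operator to all
indices.

\subsection{On part of a well-linked set}

\begin{lemma}\label{lem:local}
Let $Z$ be well-linked, $k$-deficient and of size $\theta$. There exist an
integer $r$ with $2\le r\le\theta/9$, a set $U\subseteq Z$ with $|U|\ge17kr$,
and a matrix $Y=\Diag(y_u)_{u\in U}$ over $\F$ such that
\begin{enumerate}
\item[(i)] $\rank[Y,G_{U,U}]\le r$;
\item[(ii)] every fibre of $Y$ has at most $r/2$ elements;
\item[(iii)] for every $w\in[N]$, the set $T_w=\{u\in U:\partial_wy_u\ne0\}$ has
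at most $k$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $J\subseteq Z$ of size $k$. For $u\in[N]$, consider the $N\times k$ matrix
$M_u=\Diag(g_u)\,G'_{[N],J}$. By~\eqref{eq:flow},
\begin{equation}\label{eq:dM}
\partial_wM_u=-G_{wu}M_w.
\end{equation}

\emph{Choice of $U$.} Order $Z\setminus J$ greedily as $z_1,z_2,\dots$, so that
each $z_i$ maximizes the increase $\delta_i$ in the dimension of
$\im M_{z_1}+\dots+\im M_{z_i}$. The sequence $(\delta_i)$ is non-increasing,
and $\delta_k\le k-1$ because $Z$ is $k$-deficient. Its terms at the $k+1$
positions $k(36k^2)^j$, $0\le j\le k$, lie in $\{0,\dots,k-1\}$, so two
consecutive ones are equal. Hence, for some $m\le k(36k^2)^{k-1}$, the sequence
has a constant value $\delta<k$ from position $m$ to position $36k^2m$. Set
\[
I_0=\{z_1,\dots,z_m\},\qquad U=\{z_{m+1},\dots,z_{36k^2m}\},\qquad
F=\sum_{i\in I_0}\im M_i,\qquad r=2km.
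\]
The stated bounds on $r$ and $|U|$ hold, and $\dim F\le km$.

Let $\bar M_u:\F^k\to\F^N/F$ be the map induced by $M_u$. For $u\in U$ it has
rank at most $\delta$, by the greedy choice, and the sum of these images has
dimension $\delta|U|$. Consequently each $\bar M_u$ with $u\in U$ has rank
$\delta$, and \emph{their images are in direct sum}. Their kernels have
dimension $k-\delta\ge1$.

\emph{Few kernels coincide.} Suppose that some $b\ne0$ lies in $\ker\bar M_u$
for all $u$ in a set $U_1\subseteq U$ of size $km+1$. The vector
$\beta=G'_{[N],J}\,b$ has fewer than $k$ zeros in $U$, as $Z$ is well-linked.
Pick $U_2\subseteq U\setminus U_1$ of size $km+1$ on which $\beta$ has no zero.
Since $G_{U_2,U_1}$ is non-singular, the vectors $M_ub=g_u\circ\beta$ with
$u\in U_1$ are independent. They all lie in $F$, a contradiction. So at most
$km$ indices of $U$ share a kernel, and in particular $\delta\ge1$.

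\emph{Coordinates for the kernels.} Multiply all the $M_u$ on the right by one
sufficiently general invertible matrix over $\K$. This preserves~\eqref{eq:dM},
and lets us assume that, for each $u\in U$, the kernel of $\bar M_u$ is spanned
by the columns of $\left[\begin{smallmatrix}K_u\\ \Id\end{smallmatrix}\right]$
for some $K_u\in\F^{\delta\times(k-\delta)}$. As $\K$ is infinite, there are
vectors $p,q$ over $\K$ such that the scalars $y_u=p^TK_uq$ are distinct
whenever the $K_u$ are. This defines $Y$ and proves~(ii).

\emph{Differentiation.} For $u\in U$, write
$M_u\left[\begin{smallmatrix}K_u\\ \Id\end{smallmatrix}\right]
=\sum_{i\in I_0}M_iB_{iu}$ with $B_{iu}\in\F^{k\times(k-\delta)}$. Apply
$\partial_w$, use~\eqref{eq:dM}, and reduce modulo $F$:
\begin{equation}\label{eq:key}
\bar M_u\begin{bmatrix}\partial_wK_u\\0\end{bmatrix}
=\bar M_w\Bigl(G_{wu}\begin{bmatrix}K_u\\ \Id\end{bmatrix}
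-\sum_{i\in I_0}G_{wi}B_{iu}\Bigr).
\end{equation}
If $\partial_wK_u\ne0$, the left side is non-zero, so $\im\bar M_w$ meets
$\im\bar M_u$ non-trivially. A space of dimension at most $k$ can do so for at
most $k$ summands of a direct sum. This proves~(iii).

Now let $w\in U$ with $w\ne u$. The two sides of~\eqref{eq:key} lie in
different summands, so both are zero. The columns of the matrix in parentheses
then lie in $\ker\bar M_w$, which is the kernel of $[\,\Id\ \ {-K_w}\,]$.
Therefore
\[
(y_u-y_w)G_{wu}=\Lambda_{wu},\qquad\text{where}\quad
\Lambda_{wu}=\sum_{i\in I_0}\bigl(G_{wi}\,p^T[\,\Id\ \ {-K_w}\,]\bigr)
\bigl(B_{iu}q\bigr).
\]
The last formula defines a matrix $\Lambda$ on all of $U\times U$, of rank at
most $km$. Since $G$ is symmetric, $[Y,G_{U,U}]=(\Lambda^T-\Lambda)/2$, which
proves~(i).
\end{proof}

\subsection{Extension to all indices}\label{sec:extend}

\begin{lemma}\label{lem:global}
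With the hypotheses and the integer $r$ of Lemma~\ref{lem:local}, there is a
diagonal $X\in\K^{N\times N}$ such that $\rank[X,H]\le9r$ and
$|Z\setminus\Phi|>9r$ for every fibre $\Phi$ of $X$.
\end{lemma}

\begin{proof}
Let $L=[Y,G_{U,U}]$. As long as deleting at most $k$ indices from $U$ lowers
the rank of $L$, delete them. At most $kr$ indices are lost, so
$|U|\ge16kr$ and (i)--(iii) still hold. Write $L=P\Omega P^T$, where $P$ has
full column rank and $\Omega$ is skew-symmetric and invertible. By the stopping
rule, $P$ keeps full column rank after the deletion of any $k$ rows.

For $v\in[N]$, let $a_v=G_{U,v}$. Call $v$ \emph{degenerate} if $a_v$ agrees
with a vector of $\im P+\im YP$ outside at most $2k$ positions, and
\emph{regular} otherwise.

\emph{The entry of $X$ at a regular index.} Let $v$ be regular. Restrict all
vectors and matrices to $U\setminus T_v$, and let $\pi$ be the projection
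modulo $\im P$. There we have $\partial_vY=0$, so that
\begin{equation}\label{eq:dL}
a_v(Ya_v)^T-(Ya_v)a_v^T=\partial_vL
=(\partial_vP)\Omega P^T+P(\partial_v\Omega)P^T+P\Omega(\partial_vP)^T.
\end{equation}
Applying $\pi$ to the columns and to the rows gives
$\pi(a_v)\pi(Ya_v)^T=\pi(Ya_v)\pi(a_v)^T$. As $\pi(a_v)\ne0$, there are a scalar
$x_v\in\F$ and a vector $c_v$ with
\begin{equation}\label{eq:eigen}
(Y-x_v)a_v=Pc_v\qquad\text{on }U\setminus T_v.
\end{equation}
The left side of~\eqref{eq:dL} now reads $a_vc_v^TP^T-Pc_va_v^T$. Apply $\pi$
to the columns only, and cancel $P^T$, which has full row rank:
\begin{equation}\label{eq:dP}
\partial_vP\equiv a_vc_v^T\Omega^{-1}\pmod{\im P}\qquad\text{on }U\setminus T_v.
\end{equation}
If moreover $v\in U$, then $(Y-y_v)a_v$ is a column of $L$, and hence $x_v=y_v$.

\emph{The displacement equation.} Let $u,v$ be regular, possibly equal. Apply
$\partial_u$ to~\eqref{eq:eigen} on $U\setminus(T_u\cup T_v)$. Using
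$\partial_ua_v=-G_{uv}a_u$, and \eqref{eq:eigen} and \eqref{eq:dP} for $u$, we
obtain on this set
\begin{equation}\label{eq:pair}
e_{uv}\,a_u+(\partial_ux_v)\,a_v\in\im P,\qquad\text{where}\quad
e_{uv}=(x_u-x_v)G_{uv}+c_u^T\Omega^{-1}c_v.
\end{equation}
We claim that $e_{uv}=0$, and distinguish three cases.
\begin{itemize}
\item If $u=v$, then $e_{uu}=0$ because $\Omega^{-1}$ is skew-symmetric. By
\eqref{eq:pair} and regularity, we also get $\partial_ux_u=0$.
\item If $x_u=x_v$, then $\partial_ux_v=\partial_ux_u=0$. So
$e_{uv}a_u\in\im P$, and $e_{uv}=0$ by regularity.
\item If $x_u\ne x_v$, multiply~\eqref{eq:pair} by $Y-x_v$.
By~\eqref{eq:eigen}, $e_{uv}(x_u-x_v)a_u\in\im P+\im YP$, and again $e_{uv}=0$
by regularity.
\end{itemize}
Thus the matrix $\bigl((x_u-x_v)G_{uv}\bigr)$, indexed by all regular indices,
has rank at most $r$.

\emph{The degenerate indices lie behind one cut.} Let $\Delta$ be their set,
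and let $V\subseteq\Delta$ with $|V|\le4r+1$. Remove from $U$ the elements of
$V$ and the exceptional positions of the vectors $a_v$, $v\in V$. The remaining
set $U'$ has size at least $16kr-(2k+1)(4r+1)>2r$, and
$\rank G_{V,U'}\le2r$. Lemma~\ref{lem:link} gives a set $S\supseteq V$, disjoint
from $U'$, with $\rho(S)\le2r$. Since $Z$ is well-linked and
$|Z\setminus S|>2r$, we have $|Z\cap S|\le2r$. Hence $|V\cap U|\le2r$ and
$\rank G_{V,U}\le\rho(S)+|U\cap S|\le4r$.

As $V$ was arbitrary, $|\Delta\cap U|\le2r$ and $\rank G_{\Delta,U}\le4r$. A
second application of Lemma~\ref{lem:link} gives $S_0\supseteq\Delta$, disjoint
from $U\setminus\Delta$, with $\rho(S_0)\le4r$.

\emph{Conclusion.} Let $X$ be equal to $0$ on $S_0$ and to $x_v$ at each
$v\notin S_0$. The two diagonal blocks of $[X,G]$ have ranks $0$ and at most
$r$, and the two off-diagonal blocks have rank at most $4r$.
By~\eqref{eq:transfer}, $\rank[X,H]\le9r$. The matrices $X$ and $Y$ agree on
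$U\setminus\Delta$, so a fibre of $X$ contains at most $r/2+2r$ elements of $U$
and misses more than $9r$ of them. Finally, specialize $D$ and $D'$ in $\K$ so
that the entries of $X$ are defined and distinct entries stay distinct. The
fibres are unchanged and the rank of $[X,H]$ does not increase.
\end{proof}

\subsection{From structures to splittings}

To an arbitrary $A\in\K^{n\times n}$ we now attach the symmetric matrix of
dimension $N=3n$
\begin{equation}\label{eq:H}
H=\begin{bmatrix}0&A&\Id\\A^T&0&\Id\\ \Id&\Id&0\end{bmatrix},
\end{equation}
whose first block is indexed by $[n]$. If $X=\Diag(X_1,X_2,X_3)$, then
$X_1A-AX_2$, $X_1-X_3$ and $X_2-X_3$ are blocks of $[X,H]$. From
$[X_1,A]=(X_1A-AX_2)+A(X_2-X_3)-A(X_1-X_3)$ we get
\begin{equation}\label{eq:three}
\rank[X_1,A]\le3\rank[X,H].
\end{equation}

\begin{proposition}\label{prop:split}
If $[n]$ is $k$-deficient for the matrix~\eqref{eq:H}, then
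$\sigma(A)\le6\theta$.
\end{proposition}

\begin{proof}
Let $Z_0\subseteq[n]$ with $|Z_0|\ge2$. By~\eqref{eq:three}, it suffices to
split $Z_0$ by some $X$ with $\rank[X,H]\le2\theta$. If the indicator of a set
$S$ with $\rho(S)<\theta$ splits $Z_0$, we are done. Otherwise take $Z$ from
Lemma~\ref{lem:tangle} and $X$ from Lemma~\ref{lem:global}, so that
$\rank[X,H]\le9r\le\theta$. Suppose that a fibre $\Phi$ contains more than two
thirds of $Z_0$. By Lemma~\ref{lem:comm}, $\rho(\bar\Phi)\le9r/2<\theta$, so
$\bar\Phi$ is small. Then~\eqref{eq:free} gives $|Z\setminus\Phi|\le9r/2$, which
contradicts Lemma~\ref{lem:global}.
\end{proof}

\begin{lemma}\label{lem:deficient}
If $\nu$ is a $(20s,k)$-constrained structure and $\nu(A)\le s$, then $[n]$ is
$k$-deficient for the matrix~\eqref{eq:H}.
\end{lemma}

\begin{proof}
Write $D=\Diag(D_1,D_2,D_3)$, $B=A+D_3^{-1}$ and $C_i=D_i-D_3^{-1}$. Block
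elimination shows that the first block row of $G$ consists of
\begin{equation}\label{eq:blocks}
G^{(1)}=(C_1-BC_2^{-1}B^T)^{-1},\qquad G^{(2)}=G^{(1)}BC_2^{-1},\qquad
G^{(3)}=(G^{(1)}+G^{(2)})D_3^{-1}.
\end{equation}
At any specialization of $D$ in $\K$ where these inverses exist, the values of
$\nu$ on the three blocks are at most $2s$, $3s$ and $5s$.

Suppose that the vectors $g_i\circ g'_j$ are independent for some
$I,J\subseteq[n]$ of size $k$. Specialize $D$ and $D'$ in $\K$ so that they stay
independent and~\eqref{eq:blocks} is valid for both $G$ and $G'$. Then
$(GEG')_{I,J}$ takes every value as $E=\Diag(E_1,E_2,E_3)$ ranges over the
diagonal matrices over $\K$. But it is a sub-matrix of
$M=\sum_{j=1}^3G^{(j)}E_j(G'^{(j)})^T$, and $\nu(M)\le2(2s+3s+5s)=20s$. This is
a contradiction.
\end{proof}

\section{Tree generators}\label{sec:generators}

\subsection{The Cauchy tree}

Splitting $[n]$ and recursing on the fibres would give an analogue of the
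binary tree generator of~\cite{Per16}, with a logarithmic overhead. To avoid it,
Algorithm~\ref{alg:tree} splits a basis of the boundary of the current node, as
Oum and Seymour~\cite{OS06} do for rank-width.

\begin{algorithm}[h]
\caption{Cauchy-Tree}\label{alg:tree}
\begin{algorithmic}[1]
\Require $A$, an integer $R\ge\max(1,\sigma(A))$, and $S\subseteq[n]$ with
$\lambda(S)\le6R+2$
\Ensure the subtree rooted at $S$
\State \textbf{if} $|S|=1$ \textbf{then return} the leaf $S$
\If{$\lambda(S)\le6R$}
  \State $X\gets$ the indicator of one element of $S$
\Else
  \State $Z_1,Z_2\subseteq\bar S\gets$ a column basis of $A_{S,\bar S}$ and a
  row basis of $A_{\bar S,S}$
  \State $X\gets$ a diagonal matrix that splits $Z_1\cup Z_2$, with
  $\rank[X,A]\le R$ \label{step:split}
\EndIf
\State Recurse on the non-empty sets $S\cap\Phi$ for the fibres $\Phi$ of $X$,
labelled by the values of $X$
\end{algorithmic}
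\end{algorithm}

\begin{proposition}\label{prop:tree}
Called on $S=[n]$, Algorithm~\ref{alg:tree} returns a Cauchy tree of width
$6R+2$. The tree is binary if the matrices of Step~\ref{step:split} take two
values.
\end{proposition}

\begin{proof}
In the first branch, the commutator has rank at most $2$ and both children have
$\lambda\le6R+2$. In the second branch, the set $Z=Z_1\cup Z_2$ has size at
least $\lambda(S)/2>3R$. Every fibre $\Phi$ of $X$ then satisfies
\[
\lambda(S\cup\Phi)\ge|Z_1\setminus\Phi|+|Z_2\setminus\Phi|\ge|Z|/3>R\ge
\lambda(\Phi).
\]
Submodularity gives $\lambda(S\cap\Phi)<\lambda(S)$. The children are thus
proper subsets of $S$ and satisfy~\eqref{eq:cut}. Condition~\eqref{eq:node}
holds because $[X_S,A_{S,S}]$ is a sub-matrix of $[X,A]$.
\end{proof}

Lemma~\ref{lem:deficient} and Propositions~\ref{prop:split} and~\ref{prop:tree}
give a tree of width $36\theta+2$. This proves Theorem~\ref{th:main}(a).

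\subsection{A nested generator}\label{sec:nested}

Consider a Cauchy tree of width $t$. For each node $c$, let the columns of $P_c$
and $Q_c$ be bases of $\im A_{c,\bar c}$ and $\im (A_{\bar c,c})^T$. As in the
HSS format, these bases are nested. Indeed, if $c$ is a child of $S$ then
$\bar S\subseteq\bar c$, so the rows of $P_S$ and $Q_S$ indexed by $c$ have the
form $P_cR_c$ and $Q_cR'_c$.

Take a full rank factorization $[X_S,A_{S,S}]=VW^T$. The rows of $V$ indexed by
$c$ form a matrix with the same column space as the corresponding rows of
$[X_S,A_{S,S}]$, and that space lies in $\im P_c$. These rows therefore have the
form $P_cV_c$. Likewise those of $W$ have the form $Q_cW_c$. The diagonal blocks
of the commutator vanish and $P_c,Q_c$ have full column rank. Hence, for
distinct children $c,c'$ of $S$,
\begin{equation}\label{eq:gen}
A_{c,c'}=\frac{P_cV_cW_{c'}^TQ_{c'}^T}{\xi_c-\xi_{c'}},\qquad V_cW_c^T=0.
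\end{equation}

Pad with zeros so that all $R_c,R'_c,V_c,W_c$ are $t\times t$. At a leaf
$\{u\}$, the matrices $P_c$ and $Q_c$ become row vectors $p_u$ and $q_u$ of
length $t$. The \emph{generator} consists of $\xi_c,R_c,R'_c,V_c,W_c$ for every
non-root node and $p_u,q_u,A_{uu}$ for every leaf. It determines $A$
by~\eqref{eq:gen}. The tree has fewer than $2n$ nodes, so the generator has
$O(t^2n)$ elements.

\subsection{Limits of Cauchy-like matrices}

The following proposition proves Theorem~\ref{th:main}(b). It places the
children of each node at a finer scale than the node itself. A product of
unitriangular matrices lets all levels share the same $3t$ dimensions.

\begin{proposition}\label{prop:limit}
A matrix with a Cauchy tree of width $t$ lies in the Zariski closure of
$\CL_{3t}$.
\end{proposition}

\begin{proof}
The matrix described by a generator depends polynomially on the $R_c$ and
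$R'_c$, so we may assume that these are invertible. Define
$\tau_{[n]}=\Id$ and $\tau_c=R_c\tau_S$ for each child $c$ of $S$. Replace $P_c$
by $P_c\tau_c$ and $V_c$ by $\tau_c^{-1}V_c$, and proceed likewise for $Q_c$ and
$W_c$. This preserves~\eqref{eq:gen} and makes every $R_c$ and $R'_c$ the
identity. If the paths from the root to the leaves $u\ne v$ first differ at the
nodes $c,c'$, we then have
\[
A_{uv}=p_uV_cW_{c'}^Tq_v^T/(\xi_c-\xi_{c'}).
\]

For a node $c$ of depth $h\ge1$, and using $V_cW_c^T=0$, set
\[
\Gamma_c=\begin{bmatrix}\Id&-\varepsilon^hV_c&0\\0&\Id&\varepsilon^hW_c^T\\
0&0&\Id\end{bmatrix},\qquad\text{so that}\qquad
\Gamma_c^{-1}=\begin{bmatrix}\Id&\varepsilon^hV_c&0\\0&\Id&-\varepsilon^hW_c^T\\
0&0&\Id\end{bmatrix}.
\]
If $c_1,c_2,\dots$ are the non-root nodes on the path to $u$, by increasing
depth, let $\Pi_u=\Gamma_{c_1}\Gamma_{c_2}\cdots$ and
$x_u=\sum_h\varepsilon^{2h}\xi_{c_h}$. The matrix with entries
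\[
\Lambda_{uv}=[\,p_u\ \ 0\ \ 0\,]\;\Pi_u^{-1}\Pi_v\;[\,0\ \ 0\ \ q_v\,]^T
\]
has rank at most $3t$ and a zero diagonal.

Let $u,v,c,c'$ be as above, with $c,c'$ of depth $h$. In $\Pi_u^{-1}\Pi_v$ the
factors of smaller depth cancel. The $(1,3)$ block of $\Gamma_c^{-1}\Gamma_{c'}$
is $\varepsilon^{2h}V_cW_{c'}^T$, and every contribution to this block that
involves a deeper node is divisible by $\varepsilon^{2h+1}$. Therefore
\[
\Lambda_{uv}=\varepsilon^{2h}\bigl(p_uV_cW_{c'}^Tq_v^T+O(\varepsilon)\bigr),
\qquad
x_u-x_v=\varepsilon^{2h}\bigl(\xi_c-\xi_{c'}+O(\varepsilon)\bigr).
\]
Let $A(\varepsilon)$ have the diagonal of $A$ and the off-diagonal entries
$\Lambda_{uv}/(x_u-x_v)$. It is a rational function of $\varepsilon$, defined at
$0$, with $A(0)=A$. As $[\Diag(x_u),A(\varepsilon)]=\Lambda$, it belongs to
$\CL_{3t}$ for all but finitely many $\varepsilon\in\K$.
\end{proof}

\subsection{The converse statements}

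\begin{proof}[Proof of Theorem~\ref{th:converse}]
(a) Let $Z\subseteq[n]$ with $|Z|\ge2$, and let $S$ be a deepest node that
contains more than two thirds of $Z$. It is not a leaf. Extend $X_S$ by one new
value on $\bar S$. The resulting matrix $X^Z$ splits $Z$, and
$\rank[X^Z,A]\le2t$ by~\eqref{eq:cut} and~\eqref{eq:node}. By
Lemma~\ref{lem:comm}, $\nu(M)=\max_Z\rank[X^Z,M]$ is a structure with
$\nu(A)\le2t$.

Let $|I|=|J|=3s+3$ and $X^I=\Diag(x_i)$. Take a maximal matching between $I$
and $J$ that uses only pairs with $x_i\ne x_j$. All unmatched elements of $I$
lie in one fibre of $X^I$, so the matching has at least $s+1$ pairs. If
$M_{I,J}$ is the $0/1$ matrix of this matching, then $\rank[X^I,M]\ge s+1$.
Hence $\nu$ is $(s,3s+3)$-constrained.

(b) Let $k=4t+1$, and first suppose that $A\in\CL_t$, with operator $X$. For
$\tilde X=\Diag(X,X,X)$ and the matrix~\eqref{eq:H}, we have
$\rank[\tilde X,H]\le2t$. Hence $\rank[\tilde X,GEG']\le4t$ for every diagonal
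$E$ over $\F$. For disjoint $I,J\subseteq[n]$ of size $k$, the block
$(GEG')_{I,J}$ is therefore never the identity matrix, and $[n]$ is
$k$-deficient.

After clearing denominators, $k$-deficiency says that certain minors vanish as
polynomials in $D$ and $D'$. Their coefficients are polynomials in the entries
of $A$. So $[n]$ is $k$-deficient for every $A$ in the closure of $\CL_t$, and
Propositions~\ref{prop:split} and~\ref{prop:tree} conclude.
\end{proof}

\begin{remark}
Neither half of the third axiom can be dropped from Theorem~\ref{th:main}.
\begin{enumerate}
\item Fix a cubic expander graph on $[n]$, and let $\nu(M)$ be the largest
distance between two indices with $M_{ij}\ne0$. All axioms hold except the one
on inverses, and large blocks contain forced zeros. Let $A$ be the adjacency
matrix. For any $X$ that splits $[n]$, the matrix $[X,A]$ has $\Omega(n)$
non-zero entries, at most three per row and column. So $\sigma(A)=\Omega(n)$,
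whereas a tree of width $t$ gives $\sigma(A)\le2t$.
\item Fix any matrix $B$ without zero entries. Set
$\nu\left(\left[\begin{smallmatrix}D_1&B\circ C\\0&D_2\end{smallmatrix}\right]
\right)=\rank C$ for diagonal $D_1,D_2$, and $\nu=\infty$ on all other matrices.
All axioms hold except the one on transposes, and $\nu$ is
$(s,s+2)$-constrained. Yet the arbitrary matrix $B$ is a block of a matrix of
order one.
\end{enumerate}
\end{remark}

\subsection{Structures that contain the band matrices}

\begin{proof}[Proof of Theorem~\ref{th:band}]
Consider the matrix~\eqref{eq:H}, and suppose that $[n]$ contains a well-linked
set of size $k^2+k$. List it in increasing order and cut it into groups
$I_1,\dots,I_k,J$ of size $k$. Specialize $D$ in $\K$ so that~\eqref{eq:blocks}
is valid and all the $G^{(1)}_{I_a,J}$ are non-singular.

Let $C$ be diagonal, with zeros at the indices $\min I_a$ and ones elsewhere.
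Row $\max I_a$ of $(\Id-C\Sigma)^{-1}$ is the indicator of the interval from
$\min I_a$ to $\max I_a$. For a diagonal $E$ supported on
$I_1\cup\dots\cup I_k$, let $M=(\Id-C\Sigma)^{-1}EG^{(1)}$. Then $\nu(M)\le3s$
and
\[
M_{\max I_a,\,J}=\sum_{i\in I_a}E_{ii}\,G^{(1)}_{i,J}\qquad(1\le a\le k).
\]
These $k$ rows can be prescribed arbitrarily, which contradicts the hypothesis.

By Lemma~\ref{lem:tangle}, every $Z_0\subseteq[n]$ with $|Z_0|\ge2$ is
therefore split by the indicator of a set $S$ with $\rho(S)<k^2+k$.
By~\eqref{eq:three}, Algorithm~\ref{alg:tree} can run with $R=6(k^2+k)$ and
two-valued matrices. It returns a binary tree of the announced width $t$.

Order the leaves by visiting the larger child of each node first. A path from
the root enters a second child at most $\log_2n$ times. The leaves that precede
a given leaf thus form a union of at most $\log_2n$ nodes, and on such a union
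$\lambda$ is at most $t\log_2n$.
\end{proof}

\section{Cost of computing with Cauchy trees}\label{sec:cost}

\subsection{Finding the tree}

Derivatives were needed only to prove that the construction works. The
construction itself is linear algebra, and it does not use $\nu$.

\begin{theorem}
For every $k$ there is a constant $\gamma$ with the following property. Let
$A$ be given by its entries and satisfy the hypotheses of
Theorem~\ref{th:main}. A Las Vegas algorithm that samples from a subset of $\K$
of size $\gamma n^\gamma$ computes a Cauchy tree of width $72k(6k)^{2k}+2$ and
its generator, in an expected number of field operations polynomial in $n$.
\end{theorem}

\begin{proof}
The generator is obtained from the tree by Gaussian elimination. It remains to
perform Step~\ref{step:split} of Algorithm~\ref{alg:tree}, fewer than $n$
times, on a set $Z_0$ whose size is bounded in terms of $k$. We follow
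Proposition~\ref{prop:split}, at first over $\F$.

For each $Z'\subseteq Z_0$, the proof of Lemma~\ref{lem:link} constructs a set
$S$ that minimizes $\rho(S)$ subject to $S\cap Z_0=Z'$. Exhaustive search over
the subsets of $Z_0$ then finds either a splitting indicator or the set $Z$ of
Lemma~\ref{lem:tangle}. In Lemma~\ref{lem:local}, $U$ and $Y$ come from
elimination on matrices with a bounded number of columns. The constants from
$\K$ must avoid a hypersurface of bounded degree, so a grid of bounded size
contains suitable ones. In Lemma~\ref{lem:global}, the deletions and the
degenerate indices are found by trying all subsets of $U$ of size at most $2k$.
For regular $v$, the value $x_v$ is found in the same way: by regularity, it is
the only scalar for which $(Y-x_v)a_v$ agrees with a vector of $\im P$ outside
at most $k$ positions.

This procedure makes polynomially many zero tests. Each tested quantity is a
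rational function of bounded degree in the entries of $G$ and $G'$, hence of
degree $O(n)$ in $D$ and $D'$. Now run it at a random specialization of $D$ and
$D'$. For $\gamma$ large enough, the Schwartz--Zippel lemma shows that it takes
the same branches with probability at least $1/2$. We check that the output
splits $Z_0$ and that its commutator with $A$ has rank at most $6\theta$, and we
repeat in case of failure.
\end{proof}

\subsection{Product with a vector}

We complete the proof of Theorem~\ref{th:main}(c). Let $b\in\K^n$, and let $b_c$
be its restriction to a node $c$. With the generator of
Section~\ref{sec:nested}, the product $Ab$ takes three passes.
\begin{enumerate}
\item From the leaves up, compute $z_c=Q_c^Tb_c$, using
$z_S=\sum_c(R'_c)^Tz_c$ over the children of $S$.
\item For the children of each node, compute
$w_c=V_c\sum_{c'\ne c}W_{c'}^Tz_{c'}/(\xi_c-\xi_{c'})$.
\item From the root down, compute $f_{[n]}=0$ and $f_c=w_c+R_cf_S$.
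\end{enumerate}
By~\eqref{eq:gen}, $(Ab)_u=A_{uu}b_u+p_uf_{\{u\}}$. The products by $t\times t$
matrices cost $O(t^2n)$ in total.

At a node with $m$ children, the sums of the second pass are $t$ instances of
Trummer's problem~\cite{Ger88}. If $\phi(x)=\prod_c(x-\xi_c)$ and
$\psi(x)/\phi(x)=\sum_ce_c/(x-\xi_c)$, then
\[
\sum_{c'\ne c}\frac{e_{c'}}{\xi_c-\xi_{c'}}
=\frac{\psi'(\xi_c)-e_c\,\phi''(\xi_c)/2}{\phi'(\xi_c)}.
\]
Subproduct trees and multipoint evaluation solve one instance in
$O(\mathsf{M}(m)\log m)$ operations~\cite{GG13}. The numbers $m$ add up to less
than $2n$, so the total cost is $O(t^2n+t\,\mathsf{M}(n)\log n)$.

\section{Perspectives}

The width in Theorem~\ref{th:main} is exponential in $k$, while it is quadratic
in Theorem~\ref{th:band}. The loss comes from a single step, the search for a
long constant run of increments in Lemma~\ref{lem:local}. We do not know
whether a polynomial bound holds. The same lemma divides by two, and
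characteristic~$2$ is not treated here.

The inverse of a matrix of order $s$ has the same order, so it has a generator
of the same size. We have not shown how to pass from one generator to the other
in softly linear time. An algorithm for this task would cover both the
quasiseparable and the Cauchy-like solvers.

Finally, Toeplitz-like structures enter our framework only after a conversion
to Cauchy-like form~\cite{GKO95}, since they do not contain the diagonal
matrices. It would be interesting to replace the diagonal matrices in
Definition~\ref{def:structure} by the polynomials in an arbitrary cyclic matrix.

\begin{thebibliography}{99}

\bibitem{BGOT23}
\'E.~Bonnet, U.~Giocanti, P.~Ossona de Mendez, and S.~Thomass\'e.
Twin-width V: linear minors, modular counting, and matrix multiplication.
In \emph{Proc. STACS}, 2023. arXiv:2209.12023.

\bibitem{CGP06}
S.~Chandrasekaran, M.~Gu, and T.~Pals.
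A fast ULV decomposition solver for hierarchically semiseparable
representations. \emph{SIAM J. Matrix Anal. Appl.}, 28, 2006.

\bibitem{CGSXZ07}
S.~Chandrasekaran, M.~Gu, X.~Sun, J.~Xia, and J.~Zhu.
A superfast algorithm for Toeplitz systems of linear equations.
\emph{SIAM J. Matrix Anal. Appl.}, 29, 2007.

\bibitem{DV06}
S.~Delvaux and M.~Van Barel. Structures preserved by matrix inversion.
\emph{SIAM J. Matrix Anal. Appl.}, 28, 2006.

\bibitem{DGPRR18}
C.~De Sa, A.~Gu, R.~Puttagunta, C.~R\'e, and A.~Rudra.
A two-pronged progress in structured dense matrix vector multiplication.
In \emph{Proc. SODA}, 2018.

\bibitem{EG99}
Y.~Eidelman and I.~Gohberg. On a new class of structured matrices.
\emph{Integral Equations Operator Theory}, 34, 1999.

\bibitem{GG13}
J.~von zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra}.
Cambridge University Press, third edition, 2013.

\bibitem{GGRW06}
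J.~Geelen, B.~Gerards, N.~Robertson, and G.~Whittle.
Obstructions to branch-decomposition of matroids.
\emph{J. Combin. Theory Ser. B}, 96, 2006.

\bibitem{Ger88}
A.~Gerasoulis. A fast algorithm for the multiplication of generalized Hilbert
matrices with vectors. \emph{Math. Comp.}, 50, 1988.

\bibitem{GKO95}
I.~Gohberg, T.~Kailath, and V.~Olshevsky.
Fast Gaussian elimination with partial pivoting for matrices with displacement
structure. \emph{Math. Comp.}, 64, 1995.

\bibitem{GCD24}
N.~Govindarajan, S.~Chandrasekaran, and P.~Dewilde.
Tree quasi-separable matrices: a simultaneous generalization of sequentially
and hierarchically semi-separable representations. arXiv:2402.13381, 2024.

\bibitem{KKM79}
T.~Kailath, S.-Y.~Kung, and M.~Morf.
Displacement ranks of matrices and linear equations.
\emph{J. Math. Anal. Appl.}, 68, 1979.

\bibitem{MZ15}
D.~Mirandola and G.~Z\'emor. Critical pairs for the product Singleton bound.
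\emph{IEEE Trans. Inform. Theory}, 61, 2015.

\bibitem{Mur00}
K.~Murota. \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.

\bibitem{Oum05}
S.~Oum. Rank-width and vertex-minors.
\emph{J. Combin. Theory Ser. B}, 95, 2005.

\bibitem{OS06}
S.~Oum and P.~Seymour. Approximating clique-width and branch-width.
\emph{J. Combin. Theory Ser. B}, 96, 2006.

\bibitem{Per16}
C.~Pernet. Computing with quasiseparable matrices.
In \emph{Proc. ISSAC}, 2016. arXiv:1602.01246.

\bibitem{PSV23}
C.~Pernet, H.~Signargout, and G.~Villard.
Exact computations with quasiseparable matrices.
In \emph{Proc. ISSAC}, 2023. arXiv:2302.04515.

\bibitem{PS18}
C.~Pernet and A.~Storjohann.
Time and space efficient generators for quasiseparable matrices.
\emph{J. Symbolic Comput.}, 85, 2018. arXiv:1701.00396.

\bibitem{Pol10}
F.~Poloni. A note on the $O(n)$-storage implementation of the GKO algorithm and
its adaptation to Trummer-like matrices. \emph{Numer. Algorithms}, 55, 2010.

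\bibitem{RS91}
N.~Robertson and P.~Seymour. Graph minors X. Obstructions to
tree-decomposition. \emph{J. Combin. Theory Ser. B}, 52, 1991.

\end{thebibliography}

\end{document}
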